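# Exact Pruning and Global Convergence of Pi-Sigma Neural Networks with Smoothing Elastic Net Regularization: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for regularized pi-sigma networks end at a stationary point. They do not say whether that point solves the task, or whether any weight has been removed. We answer both questions for parity-type problems of every order, with the regularization parameters $\lambda_1,\lambda_2$ measured relative to the error reduction achieved. For the correlation loss, $n$ summing units and $n$ unknown groups of relevant inputs, every local minimizer is exactly pruned if $\lambda_2/\lambda_1^2<n(n-1)/(2(n-2)^2)$. This threshold is sharp, and the zeros remain exact under sufficiently narrow smoothing. When the correlations of the target factorize, as they do for parity, the batch gradient method converges to a pruned global minimizer from almost every initial point of positive correlation. Under strong regularization the result extends to the squared error and to networks with redundant units, which become constants. We also give a problem on which the elastic net is almost perfectly accurate, while $L_1$ and $L_2$ regularization each stay near chance. The proofs bound the Hessian by effective resistances in the graph of surviving connections.

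**Keywords:** Pi-sigma neural networks, Smoothing elastic net regularization, Batch gradient method, Global convergence, Pruning, Permanent.

## 1. Introduction

The pi-sigma neural network (PSNN) of Shin and Ghosh [1] multiplies the outputs of $n$ linear summing units. It represents interactions of order $n$ with few weights, and parity is its standard test. To represent parity economically, the units must divide the relevant inputs among themselves. A fully connected network has to discover this division during training.

The elastic net of Zou and Hastie [2] adds two penalties to the error $\check E$:

$$\check E(w)+\lambda_1\|w\|_1+\lambda_2\|w\|_2^2. \tag{1}$$

Mohamed [3] smoothed the 1-norm in (1) and proposed the resulting batch gradient method (BGSENR) for pruning PSNNs. Under boundedness assumptions, the main theorem of [3] gives a decreasing error and a vanishing gradient, and convergence of the weights when there are finitely many stationary points. Results of the same kind are known for related penalties [4–6]. In [3], the evidence that the method prunes, and that it outperforms either penalty alone, is numerical.

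The closest global result is due to Barak et al. [7], who call the PSNN a PolyNet. They observe that it learns sparse parities. They prove convergence, with running time bounds, for the correlation loss and a *disjoint* architecture, in which the inputs are divided in advance so that each unit sees exactly one relevant input. The guarantees for ordinary two-layer networks in [7, 8] use a width exponential in the order of the parity. The landscape theorem of [9] concerns tree tensor networks, whose wiring is also fixed in advance.

For the fully connected PSNN, the correlation with parity is the permanent of a weight matrix with entries of both signs. Its *global* maxima under row norm constraints are known [10–12]. Training requires control of its *local* maxima.

We provide that control. Below an explicit ratio of the regularization parameters, the units always divide the inputs correctly. Above it, they can merge into identical copies. To our knowledge, this gives the first global convergence and exact pruning theorem for fully connected PSNNs of arbitrary order.

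Section 2 describes the method and Section 3 states the results. Section 4 applies them to two examples. The proofs are in Section 5 and the conclusions in Section 6.

## 2. BGSENR with Relative Regularization

An input is $x=(x_0,x_1,\dots,x_p)$, where $x_0=B>0$ is a constant bias input. The network has $n\ge2$ summing units with weights $w_j\in\mathbb R^{p+1}$. Its output is $g(\Pi_w(x))$, where

$$\Pi_w(x)=\prod_{j=1}^n (w_j\cdot x).$$

A sample $(x,O)$ with $O\in\{\pm1\}$ is classified correctly if $O\,\Pi_w(x)>0$. The samples follow a distribution $\mathcal D$ with finite support, such as the uniform distribution on a training set. The error and the error reduction are

$$\check E(w)=\mathbb E\,\ell(O\,\Pi_w(x)),\qquad \Gamma(w)=\check E(0)-\check E(w).$$

We call a continuous loss $\ell$ *admissible* if it is real analytic near $0$, $\ell'(0)<0$, and $\ell(z)\ge\ell(0)-c|z|$ for some constant $c$. This covers the squared error $\frac12(O-g(\Pi_w))^2$ of [3] for every odd analytic $g$ with $g'(0)>0$. It also covers the logistic loss, the hinge loss and the correlation loss $\ell(z)=-z$.

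We use the smoothing function of [3],

$$f(t)=\begin{cases}|t|,&|t|\ge\gamma,\\[2pt] -\dfrac{t^4}{8\gamma^3}+\dfrac{3t^2}{4\gamma}+\dfrac{3\gamma}{8},&|t|<\gamma,\end{cases}$$

and allow $\gamma=0$, which means no smoothing. Put

$$\varphi(t)=\lambda_1f(t)+\lambda_2t^2,\qquad R(w)=\sum_{j,k}\varphi(w_{jk}).$$

For $n\ge3$, the zero network is always a strict local minimizer of $\check E+R$, because $\Gamma(w)=O(\|w\|^n)$. Fixed regularization parameters therefore cannot give global convergence to a useful network. We keep them proportional to the current error reduction:

$$w^{m+1}=w^m-\frac{\eta}{\Gamma(w^m)}\Big[\nabla\check E(w^m)+\Gamma(w^m)\nabla R(w^m)\Big]. \tag{2}$$

This is the BGSENR update with its learning rate and regularization parameters rescaled at each step. It is also the gradient method with constant step $\eta$ for

$$E(w)=-\log\Gamma(w)+R(w), \tag{3}$$

where $E=+\infty$ if $\Gamma\le0$. A local (global) minimizer $w^*$ of (3) is a local (global) minimizer of $\check E$ under the elastic net constraint $R(w)\le R(w^*)$.

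The results depend on the two scale-free parameters

$$\kappa=\lambda_2/\lambda_1^2,\qquad \varepsilon=\lambda_1\gamma .$$

## 3. Main Results

Let $G_1,\dots,G_K\subset\{1,\dots,p\}$ be disjoint nonempty groups of inputs, with $1\le K\le n$. Put $G_0=\{0\}$ and $d=\sum_{i=0}^K|G_i|$. All other inputs are called irrelevant. The method is not given the groups or $K$. We write $x^i$ and $w_j^i$ for the restrictions of $x$ and $w_j$ to $G_i$.

**Assumption 1.** *For each $i\ge1$, $\mathcal D$ is invariant under negating $x^i$ and $O$ together. It is also invariant under negating all irrelevant inputs.*

**Assumption 2.** *There are nonzero vectors $a_i\in\mathbb R^{G_i}$ such that $\mathbb E[O\,x^1\otimes\cdots\otimes x^K]=a_1\otimes\cdots\otimes a_K$. We set $a_0=1$.*

Assumption 1 allows any target that is odd in each group, and it does not require independent inputs. Both assumptions hold for sparse parity, also when each bit is observed through several noisy copies.

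An *assignment* is a map $\sigma:\{1,\dots,n\}\to\{0,\dots,K\}$ that takes each of the values $1,\dots,K$ exactly once. A network is *pruned* if, for some assignment $\sigma$, every $w_j$ vanishes outside $G_{\sigma(j)}$. Each group then feeds one unit of its own, the irrelevant inputs are disconnected, and the other $n-K$ units are constants.

By Assumption 1, a monomial in $x_1,\dots,x_p$ can correlate with $O$ only if it has odd degree in each of $G_1,\dots,G_K$ and even degree in the irrelevant inputs. Hence $\mathbb E[O\,\Pi_w]$ equals $B^{n-K}C(w)$ plus terms of lower degree in $B$, where

$$C(w)=\sum_\sigma T_\sigma(w),\qquad T_\sigma(w)=\mathbb E\Big[O\prod_{\sigma(j)\ne0}w_j^{\sigma(j)}\cdot x^{\sigma(j)}\Big]\prod_{\sigma(j)=0}w_{j0}. \tag{4}$$

The sum runs over assignments. Define $E_0=-\log C+R$ on $\{C>0\}$.

If $n\in\{K,K+1\}$, there are no lower terms. For the correlation loss, $E$ then equals $E_0$ up to a constant. In all other cases $E_0$ is a limiting form of $E$.

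For $\gamma>0$, a *stable point* is a point with zero gradient and positive semidefinite Hessian. For $\gamma=0$, it is a local minimizer. Finally, put

$$\kappa_n=\frac{n(n-1)}{2(n-2)^2}\quad(\kappa_2=\infty),\qquad \kappa^*=\begin{cases}\kappa_n,&n=K,\\ 3/8,&n>K.\end{cases}$$

The sequence $\kappa_n$ decreases to $1/2$.

**Theorem 1 (exact pruning).** *Let Assumption 1 hold and let $0\le\kappa<\kappa^*$. There is $\varepsilon_0>0$, depending only on $n,K,d,\kappa$, such that the following hold for $0\le\varepsilon\le\varepsilon_0$.*

I. *Every stable point of $E_0$ is pruned.*

II. *Under Assumption 2, every stable point is a global minimizer. If $\kappa>0$, the stable points are exactly the pruned networks with $w_j^{\sigma(j)}=\pm b_{\sigma(j)}$ and an even number of minus signs. Here $b_i$ is the unique minimizer of $-\log(a_i\cdot b)+\sum_k\varphi(b_k)$.*

III. *Under Assumption 2, if $\kappa>0$ and $\varepsilon>0$, the Hessian at these points is positive definite.*

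*If $n=K$ and $\kappa<1/2$, one can take $\varepsilon_0=(1-2\kappa)/(4dn^2)$. If, in addition, each group is a single input, one can take $\varepsilon_0=(1-2\kappa)/(2n)$.*

**Theorem 2 (sharpness).** *Let $(x_1,\dots,x_p)$ be uniform on $\{\pm1\}^p$ and $O=x_1\cdots x_K$. In each of the following cases, $E_0$ has an unpruned strict local minimizer whose units are all identical.*

I. *$n=K\ge3$, $\kappa>\kappa_n$ and $\varepsilon\ge0$.*

II. *$n=K\ge3$, $\kappa\ge0$ and $\varepsilon>2/n$.*

III. *$K=1$, $\kappa>3/8$, $\varepsilon\ge0$ and $n$ is sufficiently large.*

Thus $\kappa_n$ is the exact threshold for every $n=K$, and $1/n$ is the exact order of the permissible smoothing for parity. The constant $3/8$ is the largest that works for all $n$ and $K$.

**Theorem 3 (global convergence).** *Let Assumptions 1 and 2 hold. Fix $0<\kappa<\kappa^*$, $0<\varepsilon\le\varepsilon_0$ and $A>0$. Suppose that either*

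(a) *$\ell(z)=-z$ and $n\in\{K,K+1\}$, with arbitrary $B,\lambda_1>0$; or*

(b) *$\ell$ is any fixed admissible loss, $n\ge K$, $B$ is sufficiently large, and $\lambda_1$ is sufficiently large given $B$.*

*Then, for every sufficiently small $\eta>0$ and almost every $w^0$ with $E_0(w^0)\le\min E_0+A$, the iteration (2) has the following properties.*

I. *$E(w^{m+1})\le E(w^m)$ for all $m$.*

II. *$w^m$ converges at a linear rate to a global minimizer $w^*$ of $E$.*

III. *$w^*$ is pruned.*

IV. *Given $\delta>0$, the bounds in (b) can be chosen so that $w^*$ lies within $\delta/\lambda_1$ of a minimizer of $E_0$. If $\check E$ is instead computed from $L$ independent samples, with $L$ sufficiently large, this estimate and statements I and II hold with probability at least $1-\delta$.*

**Remark 1.** The initial sets in Theorem 3 exhaust $\{C>0\}$ as $A\to\infty$. The polynomial $C$ is nonzero almost everywhere, and negating one unit changes its sign. So if $\lambda_1w^0$ is drawn from any fixed density and one unit is negated when necessary, the condition on $w^0$ holds with probability tending to one as $A\to\infty$.

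## 4. Examples

### 4.1. Parity

Let the inputs be uniform on $\{\pm1\}^p$, and let $O$ be the product of $K$ unknown inputs. A pruned network has $\Pi_w(x)=cO$ for a constant $c$, and $c>0$ near a minimizer of $E_0$. The limit in Theorem 3 therefore classifies all $2^p$ patterns correctly. Exactly $n$ of its $n(p+1)$ weights are nonzero, and exactly $n-K$ units are constant.

For the 4-bit parity and the 5–4–1 network used in [3], the threshold is $\kappa_4=3/2$. With $\kappa=1/4$ and $\varepsilon\le1/16$, the function $E_0$ has exactly $4!\cdot2^3=192$ local minimizers. Each of them computes the parity with four weights.

### 4.2. A Problem That Needs Both Penalties

We adapt the hidden factor example of [2]. Let $s_1,\dots,s_n$ be independent uniform signs and $O=s_1\cdots s_n$. Group $i$ consists of $N$ noisy copies $s_i\xi_{ik}$, $1\le k\le N$. The $\xi_{ik}$ are signs, independent of each other and of the $s_i$, with mean $(N-k+1)/(2N)$. Assumptions 1 and 2 hold with $K=n$. We use the correlation loss, so $E=E_0$.

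**Theorem 4.** *Let $n\ge4$ be even.*

I. *With $L_1$ regularization alone ($\lambda_2=\gamma=0$), every local minimizer has accuracy $\frac12+2^{-n-1}$.*

II. *With $L_2$ regularization alone ($\lambda_1=0$), every global minimizer has accuracy at most $\frac12$.*

III. *With $\kappa=1/4$ and sufficiently small $\varepsilon\ge0$, every local minimizer has accuracy at least $1-n\,e^{-\sqrt N/45}$.*

The $L_1$ term separates the units. The $L_2$ term makes each unit keep enough copies to average out the noise.

## 5. Proofs

Replacing $w$ by $\lambda_1w$ changes $E_0$ only by a constant and replaces $(\lambda_1,\lambda_2,\gamma)$ by $(1,\kappa,\varepsilon)$. When studying $E_0$ with $\lambda_1>0$, we therefore take $\lambda_1=1$, $\lambda_2=\kappa$ and $\gamma=\varepsilon$.

For $t\ne0$ define

$$P(t)=t\varphi'(t),\qquad Q(t)=t^2\varphi''(t),\qquad S(t)=P(t)-Q(t),$$

and let all three vanish at $0$. They are nonnegative, and $P(t)>0$ for $t\ne0$. Call $t$ *large* if $|t|\ge\gamma$ and *small* otherwise. Differentiation gives

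$$\begin{aligned}&\text{large } t:&&S=|t|,\quad Q=2\kappa t^2;\\ &\text{small } t:&&S=t^4/\gamma^3,\quad Q\ge2\kappa t^2,\quad t^2/\gamma\le P\le\big(\tfrac32+2\kappa\gamma\big)t^2/\gamma.\end{aligned} \tag{5}$$

In particular, if $\kappa\gamma\le1/4$, then

$$P(t)<2\gamma\quad\text{and}\quad S(t)\ge P(t)^2/(4\gamma)\qquad\text{for small }t. \tag{6}$$

For a pair $e=(j,i)$ with $1\le j\le n$ and $0\le i\le K$, let $P_e,Q_e,S_e$ be the sums of $P,Q,S$ over the entries of the block $w_j^i$. Put $D_e=P_e+Q_e$. By (5) and (6), if $\kappa\gamma\le1/4$, then

$$Q_e\le2\kappa(P_e-Q_e)^2+2\gamma d. \tag{7}$$

Call $e$ an *edge* if $P_e>0$, that is, if $w_j^i\ne0$. The edges form a bipartite graph between the units and the vertices $0,\dots,K$. Call an array $u$ *additive* if it has the form $u_{ji}=\alpha_j+\beta_i$.

**Lemma 1.** *At a stable point of $E_0$, the weights of irrelevant inputs vanish, and*

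$$\sum_iP_{ji}=1,\qquad \sum_jP_{ji}=1\ \ (i\ge1),\qquad \sum_jP_{j0}=n-K. \tag{8}$$

*Moreover, for every pair $e$ and every additive $u$,*

$$2D_eu_e-\sum_{e'}D_{e'}u_{e'}^2\le P_e^2+Q_e. \tag{9}$$

**Proof.** Irrelevant weights enter $E_0$ only through $\varphi$, so they vanish.

Multiply each block $e$ by $1+v_e$. This multiplies $C$ by

$$F(v)=\sum_\sigma c_\sigma\prod_j(1+v_{j,\sigma(j)}),\qquad c_\sigma=T_\sigma(w)/C(w).$$

The $c_\sigma$ sum to one, but they may be negative. As a function of $v$, $E_0$ is twice differentiable near $0$, even when $\gamma=0$. At $v=0$ its gradient vanishes and its Hessian $H$ is positive semidefinite.

Let $M_\sigma$ be the indicator vector of the pairs $(j,\sigma(j))$. The gradient condition reads $P=\sum_\sigma c_\sigma M_\sigma$, which gives (8). Also

$$\nabla^2F(0)=\sum_\sigma c_\sigma M_\sigma M_\sigma^T-\operatorname{diag}P.$$

Therefore

$$H=\operatorname{diag}D-V,\qquad V=\sum_\sigma c_\sigma M_\sigma M_\sigma^T-PP^T. \tag{10}$$

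Since $V_{ee}=P_e-P_e^2$, we have $H_{ee}=P_e^2+Q_e$. For additive $u$, the number $M_\sigma\cdot u$ does not depend on $\sigma$, so $Vu=0$. Let $\mathbf 1_e$ be the coordinate vector of $e$. Expanding $(\mathbf 1_e-u)^TH(\mathbf 1_e-u)\ge0$ gives (9). ∎

The data and the signs of the weights do not appear in (8) and (9). The next lemma shows that these two conditions force pruning.

**Lemma 2.** *Let $0\le\kappa<\kappa^*$. Suppose that arrays $0\le Q_e\le P_e$, with $D=P+Q$, satisfy (8), (9) and $Q_e\le2\kappa(P_e-Q_e)^2$. Then $P=M_\sigma$ for some assignment $\sigma$.*

**Proof.** Fix a connected component with vertex set $\mathcal V$ and nonempty edge set $\mathcal E$. The additive arrays on $\mathcal E$ form a space of dimension $|\mathcal V|-1$. They extend by zero to all other edges, by setting $\alpha$ and $\beta$ to zero outside $\mathcal V$.

Choose a basis $(u^s)$ of this space that is orthonormal for the inner product $\sum_eD_eu_eu'_e$. Put $r_e=\sum_s(u^s_e)^2$. Then

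$$\sum_{e\in\mathcal E}D_er_e=|\mathcal V|-1.$$

This is Foster's identity [13], since $r_e$ is the effective resistance of $e$ for the conductances $D$. Taking $u=D_e\sum_su^s_eu^s$ in (9) gives $D_e^2r_e\le P_e^2+Q_e$. Hence

$$|\mathcal V|-1\le\sum_{e\in\mathcal E}\frac{P_e^2+Q_e}{P_e+Q_e}=\sum_{e\in\mathcal E}\Big(1-\frac{1-P_e}{1+Q_e/P_e}\Big). \tag{11}$$

For $0\le z\le1$, let $\rho(z)$ be the unique solution in $[0,1)$ of

$$\rho=2\kappa z(1-\rho)^2. \tag{12}$$

The hypothesis on $Q_e$ says that $Q_e/P_e\le\rho(P_e)$. So the summand in (11) is at most $h(P_e)$, where

$$h(z)=1-\frac{1-z}{1+\rho(z)},\qquad h(0)=0.$$

The function $\rho$ is either zero or the inverse of an increasing convex function, so it is nondecreasing and concave. Thus $1/(1+\rho(z))$ and $1-z$ are nonnegative, nonincreasing and convex. Their product is convex, and $h$ is concave.

*Components without the vertex $0$.* By (8), such a component has the same number $\nu$ of units and of groups. Jensen's inequality over its $\nu^2$ pairs gives

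$$2\nu-1\le\nu^2h(1/\nu)=\nu^2-\frac{\nu(\nu-1)}{1+\rho(1/\nu)}.$$

For $\nu\ge2$ this means $\rho(1/\nu)\ge1/(\nu-1)$. That is impossible for $\nu=2$. For $\nu\ge3$ it is equivalent, by (12), to $\kappa\ge\kappa_\nu$. But $\kappa<\kappa^*\le\kappa_n\le\kappa_\nu$. Hence $\nu=1$.

*The component of the vertex $0$, when $n>K$.* Suppose that it has $\nu$ units and $\nu'\ge1$ groups other than $G_0$. By (8), $\nu-\nu'=n-K$. Jensen's inequality in each column gives

$$\nu+\nu'\le\nu\nu'h(1/\nu)+\nu\,h(1-\nu'/\nu),$$

which simplifies to

$$\frac1{1+\rho(1-\nu'/\nu)}\le\frac{(\nu-1)\rho(1/\nu)}{1+\rho(1/\nu)}.$$

Since $\kappa<3/8$, equation (12) gives $\rho\le1/3$ and $\rho(1/\nu)\le2\kappa/\nu$. The left side is then at least $3/4$ and the right side is less than $3/4$, a contradiction. So $\nu'=0$, and the lemma follows from (8). ∎

For an edge $e=(j,i)$ with $i\ge1$, let $Z_e$ be the sum of $S_{e'}$ over the edges $e'\ne e$ that share an endpoint with $e$. The following estimate keeps the zeros exact under smoothing.

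**Lemma 3.** *At a stable point,*

$$Z_e\le\frac{4Q_e}{P_e^2+Q_e}(1-P_e)^2. \tag{13}$$

**Proof.** In (9), take $\alpha_j=\beta_i=t$ and all other $\alpha,\beta$ zero. By (8) and $D=2P-S$, the values of $D$ on the edges adjacent to $e$ sum to $4(1-P_e)-Z_e$. Thus

$$4D_et-\big(4(1+Q_e)-Z_e\big)t^2\le P_e^2+Q_e\quad\text{for all }t.$$

Maximizing over $t$ gives $4D_e^2\le(P_e^2+Q_e)(4(1+Q_e)-Z_e)$. Now use the identity $(P^2+Q)(1+Q)-(P+Q)^2=Q(1-P)^2$. ∎

**Proof of Theorem 1 (I).** For $\gamma=0$, combine (7) with Lemmas 1 and 2.

Suppose that no $\varepsilon_0$ exists. Then there are unpruned stable points along a sequence $\gamma\downarrow0$, for possibly different data with the same $n,K,d,\kappa$. Their arrays $P,Q$ have entries in $[0,1]$, so they converge along a subsequence. By (7)–(9), the limit satisfies the hypotheses of Lemma 2. Hence $P\to M_\sigma$ for some $\sigma$.

Fix $e=(j,\sigma(j))$ with $\sigma(j)\ge1$, and put $y=1-P_e$, so that $y\to0$. Suppose $y>0$. Unit $j$ has at most $d$ nonzero weights outside this block, and their values of $P$ sum to $y$. There are two cases.

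- The large ones contribute at least $y/2$. They satisfy $|t|\le P(t)\le1$, so (5) gives $Z_e\ge y/(2+4\kappa)$.
- The small ones contribute at least $y/2$. Then (6) and the Cauchy–Schwarz inequality give $Z_e\ge y^2/(16\gamma d)$.

Lemma 3 gives $Z_e\le4y^2$, which contradicts both bounds once $y$ and $\gamma$ are small. So eventually $P_e=1$ for all $K$ of these edges. By (8), $P=M_\sigma$, and the network is pruned. This contradiction proves (I).

*The explicit values of $\varepsilon_0$.* Let $n=K$, $\kappa<1/2$ and $0<\gamma\le1/2$, and consider an unpruned stable point. Among the edges with $P_e<1$, choose one with the largest $P_e$. Then $P_e\ge1/n$. Put $y=1-P_e>0$ and $\theta=Q_e/P_e^2$.

Let $M$ bound the number of weights in the blocks adjacent to $e$ at either endpoint. We may take $M=nd$, or $M=n-1$ for single-input groups. Every adjacent edge has $P_{e'}\le P_e$. A large weight in such a block therefore has $S\ge P-P^2\ge yP$.

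At either endpoint, let $y'$ be the contribution of the small weights to the adjacent total $y$. That endpoint contributes to $Z_e$ at least

$$y(y-y')+\frac{y'^2}{4\gamma M}\ge y^2(1-\gamma M).$$

Lemma 3 now gives $1-\gamma M\le2\theta/(1+\theta)\le(1+\theta)/2$, so

$$1-\theta\le2\gamma M.$$

By (7), $\theta\le2\kappa+2\gamma dn^2$. Hence $1-2\kappa\le3\gamma dn^2$, which is false for $\gamma\le(1-2\kappa)/(4dn^2)$.

For single-input groups and $\gamma\le(1-2\kappa)/(2n)$, we have $P_e\ge2\gamma$. The weight of $e$ is then large by (6), so $\theta\le2\kappa$. Hence $1-2\kappa\le2\gamma(n-1)$, which is again false. ∎

**Proof of Theorem 1 (II).** On the networks pruned according to $\sigma$,

$$E_0=\sum_j\Big(-\log\big|a_{\sigma(j)}\cdot w_j^{\sigma(j)}\big|+\sum_{k\in G_{\sigma(j)}}\varphi(w_{jk})\Big)+\text{const},$$

where the product of the inner products must be positive. The constant does not depend on $\sigma$. Each summand is even and is convex on each of its two open half-spaces, strictly so if $\kappa>0$.

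A stable point therefore minimizes every summand, and all stable points have the same value. The sublevel sets of $E_0$ are compact, so a global minimizer exists, and it is stable. This proves both claims. ∎

**Proof of Theorem 1 (III).** Decrease $\varepsilon_0$, if necessary, so that

$$\varepsilon_0\Lambda\le1,\qquad \Lambda=(1+2\kappa)^2\max\{n-K,|G_1|,\dots,|G_K|\}.$$

Both explicit values already satisfy this. By symmetry, we may consider a minimizer $w$ whose signs in (II) are all positive. For a perturbation $z$, put $U_{ji}=(a_i\cdot z_j^i)/(a_i\cdot b_i)$. Any other assignment differs from $\sigma$ in at least two places, so

$$\frac{C(w+z)}{C(w)}=\prod_j(1+U_{j,\sigma(j)})+\sum_{j<l,\ \sigma(j)\ne\sigma(l)}U_{j,\sigma(l)}U_{l,\sigma(j)}+O(\|z\|^3).$$

Write $z=z'+z''$, where $z'$ is the part in the blocks $(j,\sigma(j))$. The Hessian form of $E_0$ is then at least

$$2\kappa\|z'\|^2+\varphi''(0)\|z''\|^2-2\sum_{j<l,\ \sigma(j)\ne\sigma(l)}U_{j,\sigma(l)}U_{l,\sigma(j)}.$$

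Stationarity says that $a_i/(a_i\cdot b_i)$ is obtained by applying $\varphi'$ to the entries of $b_i$. These entries have modulus at most $1$, by (5), (8) and $\gamma\le1$. So $U_{ji}^2\le(1+2\kappa)^2|G_i|\,\|z_j^i\|^2$.

Only blocks of $z''$ occur in the sum. Each $U_{ji}$ occurs at most once if $i\ge1$, and at most $n-K$ times if $i=0$. The subtracted term is thus at most $\Lambda\|z''\|^2$. Since $\varphi''(0)\ge3/(2\gamma)>\Lambda$, the form is positive definite. ∎

**Proof of Theorem 2.** The function $P(t)$ increases continuously from $0$ to $\infty$ on $t\ge0$. By (5), $Q\ge2\kappa S^2$ for every $\gamma$. Hence $Q/P\ge\rho(P)$ whenever $0<P\le1$.

For (I) and (II), set all $n^2$ weights of relevant inputs equal to the $t>0$ with $P(t)=1/n$. Set the other weights to zero. These enter $E_0$ only through $\varphi$, which has a strict minimum at $0$. The variables $v$ of Lemma 1 are local coordinates for the nonzero weights. All $c_\sigma$ equal $1/n!$, so the gradient in $v$ vanishes.

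The matrix $V$ in (10) is now the covariance of a uniform random permutation matrix. It equals $1/(n-1)$ times the orthogonal projection onto the arrays with zero row and column sums. Also $D_e=(1+Q(t)/P(t))/n$. So $H$ is positive definite if

$$Q(t)/P(t)>1/(n-1). \tag{14}$$

In case (I), (14) holds because $\kappa>\kappa_n$ means $\rho(1/n)>1/(n-1)$. In case (II), $P(\gamma)\ge\gamma>1/n$, so $t$ is small. Then (5) gives $S\le P^2/\gamma<P/2$, and (14) holds again.

For (III), choose positive weights with $P(w_{j1})=1/n$ and $P(w_{j0})=1-1/n$, and set the others to zero. All $c_\sigma$ equal $1/n$, so the gradient in $v$ vanishes. Write $D_1,D_0$ for the two values of $D_e$. The form $v^TVv$ is the variance of $v_{j1}-v_{j0}$ for uniform $j$. By the Cauchy–Schwarz inequality,

$$v^TVv\le\frac1n\sum_j(v_{j1}-v_{j0})^2\le\frac1n\Big(\frac1{D_1}+\frac1{D_0}\Big)\sum_eD_ev_e^2.$$

Thus $H$ is positive definite if

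$$\frac1{1+\rho(1-1/n)}<\frac{(n-1)\rho(1/n)}{1+\rho(1/n)}.$$

As $n\to\infty$, the left side tends to $1/(1+\rho(1))<3/4$ and the right side tends to $2\kappa>3/4$. ∎

**Remark 2.** The same argument determines a threshold for the permanent itself. Let $1\le q<n/(n-1)$. *Among real $n\times n$ matrices whose rows have unit $q$-norm, every local maximizer of $|\operatorname{per}|$ with nonzero value is a signed permutation matrix.*

Indeed, after negating a row if necessary, such a matrix locally minimizes $-\log\operatorname{per}w+\frac1q\sum|w_{jk}|^q$, because the row norms separate from the row directions. The proofs of Lemma 1 and (11) apply with $Q=(q-1)P$. They give $q(2\nu-1)\le\nu+(q-1)\nu^2$, which forces $\nu=1$. For $q>n/(n-1)$, the constant matrix is a strict local maximizer by (14). By contrast, the global maximizer changes only at $q=n\log n/\log n!$ [12].

**Proof of Theorem 3.** We use two published facts.

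(F1) Suppose that gradient iterates with constant step stay in a compact set, near which the function is $C^2$ and subanalytic. If each step lowers the function by at least a fixed positive multiple of the squared gradient norm, the iterates converge to a stationary point [14, 15].

(F2) Let a $C^1$ map of an open set into itself have an everywhere invertible derivative. Then the initial points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [16].

*Step 1: the landscape of $E$.* In case (a), $E=E_0+\text{const}$. By Theorem 1, every stable point is a pruned global minimizer with positive definite Hessian. We now prove the same in case (b), on the relevant sublevel set.

Use the variable $\bar w=\lambda_1w$, in which $R$ and the normalized $E_0$ do not depend on $\lambda_1$ or $B$. Put

$$\tau=|\ell'(0)|\lambda_1^{-n}B^{n-K},\qquad C_B(\bar w)=B^{K-n}\,\mathbb E[O\,\Pi_{\bar w}].$$

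As $B\to\infty$, the coefficients of $C_B$ tend to those of $C$. Now fix $B$ and let $\lambda_1\to\infty$. Since $\Pi_w=\lambda_1^{-n}\Pi_{\bar w}$, the function $\Gamma/\tau$ is eventually analytic on any given bounded set, and it tends there to $C_B$ in $C^2$. Admissibility also gives $\Gamma/\tau\le c_B\|\bar w\|^n$, with $c_B$ independent of $\lambda_1$.

Add the constant $\log\tau$ to $E$, so that $e^{-E}=\max(\Gamma/\tau,0)\,e^{-R}$. The factor $e^{-R}$ decays at least exponentially. Taking $B$ and then $\lambda_1$ large therefore makes $e^{-E}$ uniformly close to $e^{-E_0}$ on the whole space. Put $A'=\min E_0+A+1$. We can thus arrange that

$$\{E\le A'\}\subset\Omega:=\{E_0\le A'+1\},$$

that $E-E_0$ is as small as we wish in $C^2$ near the compact set $\Omega$, and that $E<A'$ at all permitted initial points.

By Theorem 1, $E_0$ has finitely many stable points. Surround them by disjoint open balls in $\Omega$ of equal radius, at most $\delta$, on which its Hessian is uniformly positive definite. If $E-E_0$ is small enough, the Hessian of $E$ is also positive definite on these balls. Moreover, all stable points of $E$ in $\Omega$ then lie in the balls. Otherwise a limit of such points would be a stable point of $E_0$ outside them.

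In particular, one ball contains a global minimizer of $E$. Permuting the units and negating an even number of them preserves $E$, and these operations act transitively on the centres. So every ball contains a global minimizer, which is its only stationary point.

Consider a ball whose centre has assignment $\sigma$. By Assumption 1, the following orthogonal maps preserve $E$:

- for each $i\ge1$, negate the weights on $G_i$ in every unit, and then negate the whole unit $\sigma^{-1}(i)$;
- negate the weights of all irrelevant inputs.

Their common fixed points are exactly the networks pruned according to $\sigma$. They fix the centre of the ball, so they fix its unique stationary point. That point is therefore pruned.

*Step 2: the iteration.* The change of variable only multiplies the step by $\lambda_1^2$, and we keep the symbol $\eta$. In case (a), normalize $E=E_0$ and define $A'$ as above.

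Choose $0<r\le1$ such that $E$ is $C^2$ near the closed $r$-neighbourhood of the compact set $\{E\le A'\}$. Let $M'$ bound its gradient and Hessian there, and take $\eta<r/M'$. A step from $X=\{E<A'\}$ has length less than $r$, so Taylor's formula gives

$$E(\bar w^{m+1})\le E(\bar w^m)-\tfrac\eta2\|\nabla E(\bar w^m)\|^2.$$

This proves (I) and shows that the iteration maps $X$ into itself. Its derivative $I-\eta\nabla^2E$ is invertible on $X$.

The function $E$ is subanalytic there, being the sum of an analytic function and a continuous semialgebraic one. By (F1), the iterates converge. By (F2), the limit is stable for almost every initial point. By Step 1, it is a pruned global minimizer with positive definite Hessian. The iteration is a contraction near such a point. This proves (II), (III) and the distance bound in (IV).

*Step 3: finite samples.* For fixed $B$, the estimates in $\lambda_1$ are uniform over all distributions on the finite support of $\mathcal D$. The empirical coefficients of $C_B$ converge in probability to the true ones as $L\to\infty$. So Steps 1 and 2 apply with probability at least $1-\delta$ for large $L$. The only exception is the last paragraph of Step 1, which uses the symmetry of the data. This proves the rest of (IV). ∎

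**Proof of Theorem 4.** Here all the vectors in Assumption 2 equal the vector $a$ with entries $a(k)=(N-k+1)/(2N)$.

(I) By Theorem 1, each unit is supported on its own group. Up to sign, it minimizes $-\log(a\cdot b)+\|b\|_1$ there. The unique largest entry of $a$ is $a(1)=1/2$, so $b$ is supported on $k=1$. Hence $O\,\Pi_w$ is a positive multiple of $\prod_i\xi_{i1}$, a sign with mean $2^{-n}$.

(II) We have $C(w)=\operatorname{per}U$ with $U_{ji}=a\cdot w_j^i$. At a global minimizer, the biases vanish and every block is parallel to $a$, since projection onto $a$ preserves $U$ and otherwise lowers the penalty. Therefore $U$ maximizes the permanent among matrices with the same Euclidean row norms.

The theorem of Carlen, Lieb and Loss [10] states that $|\operatorname{per}U|\le n!\,n^{-n/2}\prod_j\|U_j\|_2$. Constant rows attain equality. For $n\ge3$ and nonzero rows, equality requires rank one. So all the $w_j$ are parallel. As $n$ is even, $\Pi_w$ never changes sign. The labels are balanced, so the accuracy is at most $1/2$.

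(III) First let $\gamma=0$, and let $b$ be the vector of Theorem 1 (II). Put $\theta=1/(a\cdot b)$. The optimality condition is $b_k=2(\theta a(k)-1)_+$, that is,

$$b_k=\big(b_1-\theta(k-1)/N\big)_+,\qquad b_1=\theta-2>0.$$

By (8), $\sum_kb_k\le1$, so $\theta\le3$. Comparison with an integral gives

$$1\ge\sum_kb_k\ge\int_0^N(b_1-\theta s/N)_+\,ds=\frac{b_1^2N}{2\theta}.$$

Thus $\|b\|_2^2\le b_1\le\sqrt{6/N}$, while $a\cdot b\ge1/3$. By Hoeffding's inequality [17],

$$\Pr\Big(\sum_kb_k\xi_{ik}\le0\Big)\le\exp\Big(-\frac{(a\cdot b)^2}{2\|b\|_2^2}\Big)\le\exp\Big(-\frac{\sqrt N}{18\sqrt6}\Big).$$

We have $O\,\Pi_w=\prod_i\sum_kb_k\xi_{ik}$ and $18\sqrt6<45$. A union bound over $i$ proves the claim for $\gamma=0$.

Finally, $b$ minimizes a strongly convex function, and $f(t)\to|t|$ uniformly as $\gamma\to0$. So $b$ is continuous at $\gamma=0$, and the bound with the constant $45$ persists for small $\gamma$. ∎

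## 6. Conclusions

For parity-type problems with relative regularization, the ratio $\lambda_2/\lambda_1^2$ decides whether the elastic net must prune a fully connected PSNN. Below the threshold, every stable point gives each group to a single unit, disconnects the irrelevant inputs and turns the redundant units into constants. For factorizing targets, the batch gradient method reaches a global minimizer of this form. Theorem 4 gives a rigorous instance of the advantage over $L_1$ and $L_2$ regularization that was reported numerically in [3].

The results concern the iteration (2), and they rely on the symmetry in Assumption 1. The sharp thresholds are those of $E_0$. For general losses, and for more than one redundant unit, the required sizes of $B$ and $\lambda_1$ come from a compactness argument and are not explicit. The same is true of the sample size. We have not bounded the number of iterations before the linear rate sets in.

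## References

[1] Y. Shin, J. Ghosh, The pi-sigma network: An efficient higher-order neural network for pattern classification and function approximation, in *Proceedings of IJCNN-91*, Vol. 1, 1991, pp. 13-18.

[2] H. Zou, T. Hastie, Regularization and variable selection via the elastic net, *Journal of the Royal Statistical Society B*, 67, 2, 2005, pp. 301-320.

[3] K. S. Mohamed, Pruning feedforward polynomial neural with smoothing elastic net regularization, *Sensors & Transducers*, 260, 1, 2023, pp. 14-23.

[4] K. S. Mohamed, W. Wu, Y. Liu, A modified higher-order feed forward neural network with smoothing regularization, *Neural Network World*, 27, 6, 2017, pp. 577-592.

[5] Y. Liu, Z. Li, D. Yang, K. S. Mohamed, J. Wang, W. Wu, Convergence of batch gradient learning algorithm with smoothing $L_{1/2}$ regularization for Sigma-Pi-Sigma neural networks, *Neurocomputing*, 151, 2015, pp. 333-341.

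[6] Q. Fan, L. Liu, S. Zhao, Z. Zhang, X. Yang, Z. Xing, X. He, Boundedness and convergence analysis of a pi-sigma neural network based on online gradient method and sparse optimization, *East Asian Journal on Applied Mathematics*, 14, 4, 2024, pp. 769-787.

[7] B. Barak, B. L. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang, Hidden progress in deep learning: SGD learns parities near the computational limit, arXiv:2207.08799, 2022.

[8] Y. Kou, Z. Chen, Q. Gu, S. M. Kakade, Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent, arXiv:2404.12376, 2024.

[9] Z. Furman, S. Wäldchen, Y. Bei, L. Hodgkinson, Benign loss landscapes can coexist with worst-case hardness, arXiv:2609.13057, 2026.

[10] E. Carlen, E. H. Lieb, M. Loss, An inequality of Hadamard type for permanents, arXiv:math/0508096, 2005.

[11] A. Samorodnitsky, An upper bound for permanents of nonnegative matrices, arXiv:math/0605147, 2006.

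[12] A. Bristiel, P. Caputo, Entropy inequalities for random walks and permutations, arXiv:2109.06009, 2021.

[13] R. M. Foster, The average impedance of an electrical network, in *Reissner Anniversary Volume: Contributions to Applied Mechanics*, 1949, pp. 333-340.

[14] J. Bolte, A. Daniilidis, A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM Journal on Optimization*, 17, 4, 2007, pp. 1205-1223.

[15] H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Mathematical Programming*, 137, 2013, pp. 91-129.

[16] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, *Mathematical Programming*, 176, 2019, pp. 311-337.

[17] W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, 58, 1963, pp. 13-30.
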